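# SimNets versus Gaussian Kernel Machines: An Exponential Separation with Three Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

A SimNet with one hidden layer and unweighted $l_2$ similarity is a Gaussian kernel machine whose support vectors may be placed anywhere. Cohen and Shashua showed that weighted similarity is not a kernel, and observed that weights make networks smaller. We study how large this saving can be in binary classification, and obtain three results.

(i) For every even $d\ge6$ and every $0<\epsilon<1/4$, there is a weighted network with three templates, and a distribution on $\mathbb R^d$ with margin $2^{-O(d\log d/\epsilon)}$, on which every Gaussian or Exponential kernel machine with fewer than $2^{d-5}$ support vectors has error at least $1/4-\epsilon$. The support vectors, the shared bandwidth and the coefficients are unrestricted.

(ii) For hard-max networks on compact data without ties, the numbers three and $1/4$ are best possible, and an exponentially small margin is necessary.

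(iii) In fixed even dimension $d\ge6$, with inputs uniform on a cube, the number of support vectors needed to match our network to error $\epsilon$ is between $\Omega(\log^{d-5}(1/\epsilon))$ and $O(\log^{d}(1/\epsilon))$.

## 1 Introduction

Similarity networks (SimNets) were introduced by Cohen and Shashua [1], and developed further in [2], as a way to build compact classifiers. Their hidden units compare the input with templates, and each template may carry its own vector of coordinate weights. Without weights, the basic $l_2$ network is a kernel machine. Theorem 1 of [1] states that no kernel reproduces the weighted similarity, and in the experiments of [1], 100 weighted templates outperform 200 unweighted ones. The theorem does not bound the size of a kernel machine that classifies as well as a given weighted network. That size is our subject.

Three features of the question put it outside the usual lower bounds. The first is that the support vectors are learned. Bounds for centers located at the data points ([3]), or for features fixed before the target is chosen ([4]), therefore do not apply. The second is that only the sign of the output matters, and the coefficients may be arbitrarily large. This excludes arguments based on norms, and arguments that require approximating the values of the target, as in [5]. The third is that the kernel machine may misclassify a constant fraction of the data.

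The closest earlier work handles the first two features. A Gaussian kernel machine with $N$ support vectors, viewed as a matrix indexed by two halves of its input, has rank at most $N$. Lower bounds on sign-rank, beginning with Forster's [6], thus bound its size. A conjunction of two inner-product sign tests is a weighted SimNet with three templates. For such conjunctions, Bun, Mande and Thaler [7] proved a quasipolynomial bound on sign-rank, and Bun and Juvekar [8] recently proved an exponential one. It follows from [8] that three weighted templates can require $2^{\Omega(d)}$ support vectors if a certain finite set must be classified *without any error*.

In this paper we prove an exponential lower bound for gaining any constant advantage over the best constant classifier. The bound also keeps growing as the margin shrinks. At margin $2^{-\Theta(L)}$ in fixed even dimension it is of order $L^{d-5}$, while order $L^d$ suffices. Neither statement follows from [8]. Unlike [8], our proof does not apply to arbitrary low-rank matrices, since it uses the differential equations satisfied by sums of exponentials.

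Sec. 2 fixes the model, sec. 3 presents the lower and upper bounds, and sec. 4 treats the simpler case of $l_1$ similarity. The two main proofs are in the appendices.

## 2 The SimNet MLP

A two-class SimNet MLP with $N$ templates $\mathbf z_l\in\mathbb R^d$, weights $\mathbf u_l\in\mathbb R^d_+$ and offsets $b_{\pm,l}\in\mathbb R$ computes
$$h_\pm(\mathbf x)=\frac1\xi\ln\Big(\frac1N\sum_{l=1}^N\exp\Big\{\xi\Big(b_{\pm,l}-\sum_{i=1}^du_{l,i}|x_i-z_{l,i}|^p\Big)\Big\}\Big).$$
It predicts $+1$ if $h_+\ge h_-$, and $-1$ otherwise. We allow $\xi\in(0,\infty]$. The limit $\xi=\infty$ takes a maximum over $l$, and we call it the *hard-max* network. A network is *unweighted* if $\mathbf u_l=\mathbf 1$ for all $l$. Except in sec. 4, we take $p=2$. We write $\log$ for the base 2 logarithm.

For an unweighted network with finite $\xi$, the factor $e^{-\xi\|\mathbf x\|^2}$ is common to all terms. The prediction is therefore the sign of an *exponential sum with $N$ terms*,
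$$F(\mathbf x)=\sum_{l=1}^Nc_l\,e^{\mathbf w_l^\top\mathbf x},\qquad c_l\in\mathbb R,\ \mathbf w_l\in\mathbb R^d,\tag{1}$$
where $\operatorname{sign}0=+1$. Conversely, the sign of any such sum is realized by an unweighted network with $N$ templates. The same classifiers arise from linear similarity, and from Gaussian or Exponential kernel machines with $N$ free support vectors.

An unweighted hard-max classifier is a pointwise limit of these: raise the offsets $b_{+,l}$ by $(\ln N)/\xi$ and let $\xi\to\infty$. By dominated convergence, lower bounds on the error of eqn. 1 also cover $\xi=\infty$.

## 3 Weighted SimNets and kernel machines

### 3.1 A network with three templates

Let $m\ge2$ and $d=2m+2$. Denote the input coordinates by $\alpha_1,\beta_1,\dots,\alpha_m,\beta_m,t_1,t_2$, and rotate each pair by setting $y_i=(\alpha_i+\beta_i)/\sqrt2$ and $y_i'=(\alpha_i-\beta_i)/\sqrt2$. Define
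$$s_1=t_1-\sum_{i=1}^my_iy_i',\qquad s_2=t_2-\sum_{i=1}^mi\,y_iy_i'.$$
The label $g(\mathbf x)$ is $+1$ if $s_1$ and $s_2$ are both nonnegative, and $-1$ otherwise.

For $0<\theta\le1/m$, consider the three scores
$$-\|\mathbf x\|^2,\qquad-\|\mathbf x\|^2-\theta s_1,\qquad-\|\mathbf x\|^2-\theta s_2 .$$
Since $y_iy_i'=(\alpha_i^2-\beta_i^2)/2$, each score is a weighted $l_2$ similarity plus an offset, and all weights are within $\theta m/2$ of $1$. Assign the first template to class $+1$ and the others to class $-1$. In the output of the opposite class, lower each template's offset by $1$. The resulting hard-max network computes $g$.

We also use $r$ copies of this construction on disjoint *blocks* of coordinates, so that $d=r(2m+2)$. Let $g_r$ be the product of the $r$ labels. Scores add over blocks, so choosing one template in each block gives a hard-max network for $g_r$ with $3^r$ templates. We collect the variables into $\mathbf y\in\mathbb R^{2mr}$ and $\mathbf t,\mathbf s\in\mathbb R^{2r}$, and write $\mathbf s=\mathbf t-\mathbf q(\mathbf y)$.

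For $L\ge1$, the distribution $\mu_L$ is defined by the following independent choices:

- $\mathbf y$ is uniform in $[-1,1]^{2mr}$.
- $s_j=\sigma_j2^{-\tau_j}$ for $j=1,\dots,2r$, with $\sigma_j$ uniform in $\{\pm1\}$ and $\tau_j$ uniform in $[2L,3L]$.

On the support of $\mu_L$ the network has margin $|h_+-h_-|\ge\theta2^{-3L}$. Every sufficiently large finite $\xi$ therefore gives the same labels there. The better of the two constant classifiers has error $\frac12-2^{-r-1}$.

### 3.2 A lower bound on the number of support vectors

Our main result says that a small kernel machine does hardly better than a constant (proof in app. A):

**Theorem 1.** *For every $r\ge1$ there is a constant $C_r$ with the following property. Let $m\ge2$ and $k\ge1$ be integers, $d=r(2m+2)$, and $L\ge1$. If $F$ is an exponential sum with*
$$N<\binom{2m-3+k}{k}$$
*terms, then*
$$\Pr_{\mathbf x\sim\mu_L}\big[\operatorname{sign}F(\mathbf x)\ne g_r(\mathbf x)\big]\ \ge\ \frac12-2^{-r-1}-C_r\frac{k\log d}{L}.$$

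Take $r=1$, $k=d$ and $L=C_1d\log d/\epsilon$. Since $\binom{2d-5}{d}\ge2^{d-5}$, error below $1/4-\epsilon$ against three weighted templates requires at least $2^{d-5}$ support vectors. Taking a larger constant $r$ brings the error arbitrarily close to $1/2$, with $3^r$ weighted templates and a lower bound of $2^{d/r-5}$.

The proof examines $F$ near the surface $\mathbf s=\mathbf 0$. At a typical point of this surface, one cluster of nearby exponents $\mathbf w_l$ determines the sign. The contribution of that cluster varies slowly along the surface. It also satisfies differential equations of order $k$, because $N$ is small. Since the surface is curved, these two facts force it to behave like a polynomial of degree $O(k)$ in $\mathbf s$. At most of the scales sampled by $\mu_L$, a single monomial of this polynomial outweighs the rest, and the sign of a monomial correlates poorly with $g_r$.

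Several ingredients have a history. The difficulty of representing a quadrant by the sign of a polynomial goes back to Minsky and Papert [9]. Our bound on logarithmic derivatives is in the spirit of Nazarov [10], and comparing derivatives with values at a random point is a device used by Kane [11]. The differential equations come from classical apolarity (cf. [12]). Domination by one monomial is the lopsidedness of Purbhoo [13].

### 3.3 Limits of the separation

The following upper bounds show how much room thm. 1 leaves. They combine the flat limit of Gaussian kernels (cf. [14]) with the rational approximation of Newman [15], used as in [16]. The proof is in app. B.

**Theorem 2.** *Let $\Omega\subset\mathbb R^d$ be compact.*

*(a) A weighted network with two templates, whose outputs $h_+$ and $h_-$ do not tie on $\Omega$, agrees on $\Omega$ with the sign of an exponential sum with $2d+1$ terms.*

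*(b) Consider a weighted hard-max network with three templates, no two of whose scores tie on $\Omega$. For every distribution on $\Omega$, some exponential sum with $(2d+1)^2$ terms has error at most $1/4$.*

*(c) Suppose a label is a function of the signs of $n$ quadratic polynomials, whose absolute values on $\Omega$ lie in $[2^{-J},1]$ for an integer $J\ge1$. Then it agrees on $\Omega$ with the sign of an exponential sum with $\binom{d+A_nJ}{d}$ terms, where $A_n$ depends only on $n$.*

Here the score of a template is its similarity plus the larger of its two offsets.

Parts (a) and (b) show that neither the number three nor the error $1/4$ can be improved. Part (c) applies to any hard-max network with a bounded number of templates, by taking the normalized differences of its scores. If $J=o(d)$, it gives a kernel machine of size $2^{o(d)}$. An exponential separation with boundedly many templates thus needs exponentially small score differences.

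On $\mu_L$ itself, part (c) achieves zero error with $\binom{d+O(L)}{d}$ terms. For $r=1$, fixed $d$ and any fixed error below $1/4$, the required size therefore lies between $\Omega(L^{d-5})$ and $O(L^d)$. The same exponents govern uniform inputs:

**Corollary 1.** *Fix an even $d\ge6$, and let the input be uniform on $[-d^2,d^2]^d$. As $\epsilon\to0$, the least number of terms in an exponential sum that computes $g$ with error at most $\epsilon$ is $\Omega(\log^{d-5}(1/\epsilon))$ and $O(\log^d(1/\epsilon))$.*

*Proof.* The cube contains the support of $\mu_L$, whose density is at most $2^{6L}$. Put $L=\frac17\log(1/\epsilon)$. For small $\epsilon$, error $\epsilon$ on the cube implies error below $1/8$ under $\mu_L$. Thm. 1 with $k=\lfloor L/(8C_1\log d)\rfloor$ gives the lower bound.

For the upper bound, discard the inputs with $\min(|s_1|,|s_2|)<\epsilon$. Integrating over $t_1$ and $t_2$ shows that they have probability at most $\epsilon$. Apply thm. 2(c) to the remaining inputs, after rescaling $s_1$ and $s_2$. ∎

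## 4 Other SimNet settings: $l_1$ similarity

For $p=1$, an elementary argument gives a separation that is linear in the inverse margin, already in the plane.

Let $0<\gamma,\theta<1/2$. Place three templates at the origin, with weights $(1,1)$, $(1-\theta,1+\theta)$ and $(1+\theta,1-\theta)$, and offsets $0$, $-\theta\gamma$ and $-\theta\gamma$. In the positive quadrant, the first template has the highest score exactly when $|x_1-x_2|\le\gamma$. Assign it to class $+1$ and the others to class $-1$. Draw $x_2$ uniformly from $[1,2]$, and $x_1$ uniformly from $\{x_2-2\gamma,\,x_2,\,x_2+2\gamma\}$. These three choices have labels $-1,+1,-1$.

Now take an unweighted $l_1$ network with $N$ templates and finite $\xi$. With probability at least $1-4\gamma N$, no template has its first coordinate within $2\gamma$ of $x_2$. On the segment through the three points, the prediction is then the sign of $Ae^{\xi x_1}+Be^{-\xi x_1}$ for some $A,B$. This sign is monotone in $x_1$, so one of the three points is misclassified. The error is therefore at least $(1-4\gamma N)/3$. The case $\xi=\infty$ follows as in sec. 2.

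## 5 Discussion

We quantified the advantage of weighted over unweighted $l_2$ similarity in a SimNet MLP. With two templates the advantage is at most linear in the dimension. With three it can be exponential, even if the weights are arbitrarily close to uniform and the kernel machine is only asked to improve on a constant prediction. For a bounded number of hard-max templates in fixed dimension, the advantage is polylogarithmic in the inverse margin, and we determined its exponent to within five for even $d\ge6$.

These results concern representation. They do not show that training finds such networks, or that natural images have the structure of $\mu_L$. They also require the kernel machine to use one bandwidth for all its support vectors.

Three questions remain open. The first is the exact exponent between $d-5$ and $d$. The second is the size of the separation for orders $p\notin\{1,2\}$. The third is whether polynomially many weighted templates can force exponential size at constant error when the margin is only polynomially small.

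## A Proof of theorem 1

We begin with a definition and two lemmas in one variable. For a polynomial $P$, we write $\|P\|_1$ for the sum of the absolute values of its coefficients.

**Definition 1.** A function $f:\mathbb R\to\mathbb R$ is an *exponential polynomial of order $n$ with spectrum* $W=\{w_1,\dots,w_n\}\subset\mathbb R$ if $\prod_{j=1}^n(\partial-w_j)f=0$. Repetitions among the $w_j$ are allowed.

By Rolle's theorem, such a function has fewer than $n$ real zeros unless it vanishes identically. We will also use the following consequence of the change of variables formula. If $\psi$ takes each value at most $n$ times, and $|\psi'|\ge\Phi(\psi)>0$ on a set $E$, then
$$|E|\le n\int_{\psi(E)}\frac{d\lambda}{\Phi(\lambda)}.\tag{2}$$

**Lemma 1.** *Let $f\not\equiv0$ have order $n$ and spectrum $W$, and let $M>0$. Outside a subset of $\mathbb R$ of measure at most $2n^4/M$, we have $f\ne0$ and $\operatorname{dist}(f'/f,W)\le M$.*

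*Proof.* Put $f_0=f$ and $f_j=(\partial-w_j)f_{j-1}$. Let $J<n$ be the last index with $f_J\not\equiv0$. Discard the finitely many zeros of $f_0,\dots,f_J$, and set $\psi_j=f_j'/f_j$ and $\Delta_j=\operatorname{dist}(\psi_j,W)$. Then $\psi_J=w_{J+1}$, so $\Delta_J=0$. Differentiating $f_j=(\psi_{j-1}-w_j)f_{j-1}$ gives
$$\psi_{j-1}'=(\psi_{j-1}-w_j)(\psi_j-\psi_{j-1}).$$

Let $M_j=(1-j/n)M$. Every point with $\Delta_0>M$ belongs to one of the sets
$$E_j=\{\Delta_{j-1}>M_{j-1},\ \Delta_j\le M_j\},\qquad1\le j\le J.$$
On $E_j$ we have $|\psi_{j-1}'|\ge(\Delta_{j-1}-M_j)^2>0$. If $E_j$ is nonempty, $\psi_{j-1}$ is thus nonconstant. It then takes each value $\lambda$ at most $n$ times, because $f_{j-1}'-\lambda f_{j-1}$ is a nonzero exponential polynomial of order $n$. By eqn. 2,
$$|E_j|\le n\int_{\operatorname{dist}(\lambda,W)>M_j+M/n}\frac{d\lambda}{(\operatorname{dist}(\lambda,W)-M_j)^2}\le n\cdot2n\cdot\frac nM .$$
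Summing over $j$ proves the lemma. ∎

**Lemma 2.** *Let $m\ge2$. Let $A_1,\dots,A_m$ be monic polynomials of degree $k\ge1$, with all roots in $\{1,\dots,m\}$ and with $A_i(i)\ne0$. Then each of the polynomials $1$ and $\zeta^{3k}$ can be written as $\sum_iA_i(\zeta)B_i(\zeta)$, with $\deg B_i\le2k$ and $\|B_i\|_1\le m^{O(k)}$.*

*Proof.* Put $A=A_1$, and write $P[\zeta,\omega]=(P(\zeta)-P(\omega))/(\zeta-\omega)$. Consider
$$\sum_{i=1}^m\frac1{2\pi\sqrt{-1}}\oint_{|\omega-i|=1/3}\frac{A_i(\zeta)A[\zeta,\omega]-A(\zeta)A_i[\zeta,\omega]}{A(\omega)A_i(\omega)}\,d\omega .$$
The integrand equals
$$\frac{A(\zeta)}{(\zeta-\omega)A(\omega)}-\frac{A_i(\zeta)}{(\zeta-\omega)A_i(\omega)}.$$
For $\zeta$ outside the circles, the second term is holomorphic inside the $i$'th circle. The integrals of the first term add up to $1$, by the partial fraction expansion of $1/A$. The sum is therefore identically $1$.

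On the circles, $|A|$ and $|A_i|$ are at least $3^{-k}$. The divided differences are polynomials in $\zeta$ of degree less than $k$ and norm $m^{O(k)}$. This gives $1=\sum_iA_iB_i$ with $\deg B_i<k$ and the required norms.

Next, write $\zeta^{3k}=AS+R$ with $\deg R<k$. The coefficients of $S$ are the complete homogeneous symmetric polynomials of degrees $0,\dots,2k$ in the roots of $A$. They are at most $2^{3k}m^{2k}$, so $\|S\|_1$ and $\|R\|_1$ are $m^{O(k)}$. The second representation is $\zeta^{3k}=AS+\sum_iA_i(RB_i)$. ∎

We now fix $F$ as in the theorem, and set
$$\delta=2^{-L},\qquad Q=d^kL.$$
The binomial coefficient in the theorem counts the monomials of degree $k$ in $2m-2$ variables, so $N\le d^k\le Q$. From here on, implied constants depend only on $r$.

The theorem is trivial unless $k\log d\le L/(2C_r)$. By choosing $C_r$ large, we may therefore assume that $Q$ exceeds any prescribed constant, and that $\delta$ is smaller than any prescribed constant power of $1/Q$.

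**Straight lines on the surface.** Exponential sums are preserved by rotations, so we use the coordinates $\mathbf x=(\mathbf y,\mathbf t)$. We write $\mathbf w^t$ for the $\mathbf t$-part of an exponent $\mathbf w$, and put $\mathbf x(\mathbf y)=(\mathbf y,\mathbf q(\mathbf y))$.

Each coordinate $\nu$ of $\mathbf y$ has a partner $\bar\nu$, the other member of its pair. If this is the $i$'th pair of a block, then $\partial_\nu\mathbf q=y_{\bar\nu}\mathbf e_\nu$, where $\mathbf e_\nu\in\mathbb R^{2r}$ equals $(1,i)$ on that block and vanishes elsewhere. When only $y_\nu$ varies, $\mathbf x(\mathbf y)$ moves along a straight line with direction $\mathbf v_\nu=\partial_\nu\mathbf x(\mathbf y)$, and
$$\mathbf w^\top\mathbf v_\nu=w_\nu+y_{\bar\nu}\,\mathbf e_\nu^\top\mathbf w^t.\tag{3}$$

Call the linear forms $\mathbf w\mapsto w_\nu$ and $\mathbf w\mapsto\mathbf e_\nu^\top\mathbf w^t$ the *test forms*, and let $|\mathbf w|_*$ be the largest of their absolute values. Using the pairs $i=1,2$ shows that $\|\mathbf w^t\|_\infty\le3|\mathbf w|_*$.

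**Clusters.** Let $M=Q^{O(1)}$, with the power chosen in lemma 3. For each test form, sort its values on the exponents of $F$, and cut at every gap longer than $M$. Two exponents are in the same *cluster* if no cut of any test form separates them. Each cluster has $|\cdot|_*$-diameter at most $NM$.

For a cluster $K$, choose $\mathbf w_K\in K$ and let $F_K$ be the part of $F$ with exponents in $K$. At $\mathbf x=(\mathbf y,\mathbf q(\mathbf y)+\mathbf s)$, expand
$$G_K(\mathbf y,\mathbf s):=e^{-\mathbf w_K^\top\mathbf x}F_K(\mathbf x)=\sum_\kappa a_{K,\kappa}(\mathbf y)\,\mathbf s^\kappa ,$$
where $\kappa$ runs over multi-indices. Put $f_{K,\kappa}(\mathbf y)=e^{\mathbf w_K^\top\mathbf x(\mathbf y)}a_{K,\kappa}(\mathbf y)$. This is a linear combination, with constant coefficients, of the functions $e^{\mathbf w^\top\mathbf x(\mathbf y)}$ with $\mathbf w\in K$. Finally, set $\Lambda=3NM$.

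**Definition 2.** A point $\mathbf y\in[-1,1]^{2mr}$ is *regular* if the following hold for all $|\kappa|,|\kappa'|\le2rN$.

(i) For every cluster $K$ and every multi-index $|\gamma|\le2k$,
$$|\partial^\gamma a_{K,\kappa}(\mathbf y)|\le\Lambda^{|\gamma|}|a_{K,\kappa}(\mathbf y)|.$$

(ii) For all clusters $K\ne K'$ such that $f_{K,\kappa}(\mathbf y)$ and $f_{K',\kappa'}(\mathbf y)$ are nonzero,
$$\Big|\ln\big|f_{K,\kappa}(\mathbf y)/f_{K',\kappa'}(\mathbf y)\big|\Big|>Q^3+\delta\,|\mathbf w_K-\mathbf w_{K'}|_* .$$

**Lemma 3.** *For a suitable $M=Q^{O(1)}$, a uniformly random $\mathbf y$ is regular with probability at least $1-1/Q$.*

*Proof.* For (i), it suffices to show $|\partial_\nu\partial^\gamma a_{K,\kappa}|\le\Lambda|\partial^\gamma a_{K,\kappa}|$ for every $\nu$ and every $|\gamma|<2k$. Fix all coordinates except $y_\nu$. As a function of $y_\nu$, $\partial^\gamma a_{K,\kappa}$ is a sum of at most $N$ exponentials, with polynomial coefficients of degree less than $2k$. It thus has order at most $2kN$, and by eqn. 3 its spectrum lies in $[-2NM,2NM]$. If it vanishes identically, the inequality is trivial. Otherwise, lemma 1 bounds the probability of failure by $2(2kN)^4/M$.

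For (ii), fix $K,K',\kappa,\kappa'$. For each test form, take the distance between its sets of values on $K$ and on $K'$, and let $\Gamma$ be the largest of these distances. Then
$$\Gamma>M,\qquad|\mathbf w_K-\mathbf w_{K'}|_*\le\Gamma+2NM\le3N\Gamma .$$
Let $\nu$ be the index of a test form attaining $\Gamma$. For $\mathbf w\in K$ and $\mathbf w'\in K'$, eqn. 3 gives
$$(\mathbf w-\mathbf w')^\top\mathbf v_\nu=A+By_{\bar\nu},\qquad\max(|A|,|B|)\ge\Gamma .$$
This has absolute value below $\Gamma':=\Gamma/\sqrt M$ with probability at most $2/\sqrt M$. Indeed, the event is impossible if $|B|<\Gamma/2$, and otherwise it confines $y_{\bar\nu}$ to an interval of length at most $4/\sqrt M$.

Hence, except with probability $2N^2/\sqrt M$ over the other coordinates, the spectra of $f=f_{K,\kappa}$ and $\tilde f=f_{K',\kappa'}$, as functions of $y_\nu$, are at distance at least $\Gamma'$. We may assume that neither function vanishes identically. By lemma 1, outside a set of measure $12N^4/\Gamma'$, each logarithmic derivative is within $\Gamma'/3$ of its own spectrum. There, $\psi=\ln|f/\tilde f|$ satisfies $|\psi'|\ge\Gamma'/3$.

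The function $\psi$ takes each value $\lambda$ at most $2N$ times, because $f\pm e^\lambda\tilde f$ are nonzero and have order at most $N$. By eqn. 2, the remaining points with $|\psi|\le Q^3+3\delta N\Gamma$ have measure at most $12N(Q^3+3\delta N\Gamma)/\Gamma'$.

There are $Q^{O(1)}$ choices of $K,K',\kappa,\kappa',\gamma,\nu$. The total probability of failure is therefore at most
$$Q^{O(1)}\big(M^{-1/2}+\delta M^{1/2}\big),$$
where the power of $Q$ does not depend on $M$. Taking $M$ to be a large enough power of $Q$, and using $\delta\le1/M$, makes this at most $1/Q$. ∎

The next lemma uses both the bound on $N$ and the curvature of the surface.

**Lemma 4.** *Let $\mathbf y$ be regular, and let $K$ be a cluster with $G_K(\mathbf y,\cdot)\not\equiv0$. Let $P_n$ be the homogeneous part of degree $n$ of $G_K(\mathbf y,\cdot)$, and let $D$ maximize $\|P_n\|_1\delta^n$. Then $D<2rN$ and $D<12rk$.*

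*Proof.* The maximum exists because $G_K(\mathbf y,\cdot)$ is entire. In each variable $s_j$, this function satisfies a monic linear differential equation of order $N$, with constant coefficients and with characteristic roots of absolute value at most $\Lambda$. So if $\kappa_j\ge N$, then
$$|a_{K,\kappa}|\le\sum_{i=1}^N(N\Lambda)^i\,|a_{K,\kappa-i\mathbf 1_j}|,$$
where $\mathbf 1_j$ is the $j$'th unit multi-index. For $n\ge2rN$, every monomial of $P_n$ has such a $j$. Hence
$$\|P_n\|_1\delta^n\le2r\sum_{i=1}^N(N\Lambda\delta)^i\,\|P_{n-i}\|_1\delta^{n-i}<\|P_D\|_1\delta^D .$$
This proves $D<2rN$.

Suppose now that $D\ge12rk$. Expand $G_K(\mathbf y+\boldsymbol\eta,\mathbf s)=\sum_{e,n}H_{e,n}$, where $H_{e,n}$ is homogeneous of degree $e$ in $\boldsymbol\eta$ and of degree $n$ in $\mathbf s$. Then $H_{0,n}=P_n$. Def. 2(i) and the choice of $D$ give
$$\|H_{2j,D-j}\|_1\le(d\Lambda)^{2j}\|P_{D-j}\|_1\le(d^2\Lambda^2\delta)^j\,\|P_D\|_1,\qquad0\le j\le k.\tag{4}$$

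Freeze the directions $\mathbf v_\nu$ at $\mathbf y$. In the coordinates $(\boldsymbol\eta,\mathbf s)$, differentiation along the constant vector $\mathbf v_\nu$ is the operator
$$X_\nu=\partial_{\eta_\nu}-\eta_{\bar\nu}\,\ell_\nu,\qquad\ell_\nu:=\mathbf e_\nu^\top\nabla_{\mathbf s}.$$
These operators commute. The operator $X_\nu$ multiplies the term of $G_K$ coming from $\mathbf w\in K$ by $(\mathbf w-\mathbf w_K)^\top\mathbf v_\nu$.

Fix a block and an index $i\in\{1,\dots,m\}$. Consider the $2m-2$ coordinates $\nu$ of that block outside its $i$'th pair. The homogeneous polynomials of degree $k$ in this many variables form a space of dimension greater than $N$. One of them, normalized to $\sum_\beta|p_\beta|=1$, therefore vanishes at the points $\big((\mathbf w-\mathbf w_K)^\top\mathbf v_\nu\big)_\nu$ for all $\mathbf w\in K$. That is,
$$\sum_{|\beta|=k}p_\beta X^\beta G_K=0.\tag{5}$$

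We extract the part of eqn. 5 that has degree $k$ in $\boldsymbol\eta$ and degree $D-k$ in $\mathbf s$. Expand each $X^\beta$ into $2^k$ ordered products. A product containing exactly $j$ derivatives in $\boldsymbol\eta$ contributes only through $H_{2j,D-j}$.

- The products with $j=0$ contribute $(-1)^k\sum_\beta p_\beta\big(\prod_\nu\eta_{\bar\nu}^{\beta_\nu}\big)\ell^\beta P_D$. The monomials in $\boldsymbol\eta$ are distinct, so this has norm $\sum_\beta|p_\beta|\,\|\ell^\beta P_D\|_1$.
- In a product with $j\ge1$, each derivative in $\boldsymbol\eta$ multiplies the norm by at most $3k$, and each other factor multiplies it by at most $mD$. By eqn. 4, the result has norm at most $(mD)^k(3kd^2\Lambda^2\delta)^j\|P_D\|_1$.

Since $3kd^2\Lambda^2\delta\le1$ and $(2m)^k\le Q$, some $\beta$ satisfies
$$\|\ell^\beta P_D\|_1\le Q^{O(1)}\delta D^k\|P_D\|_1.\tag{6}$$

Let $\partial_1,\partial_2$ be the derivatives in the two $\mathbf s$-variables of the block. The operator $\ell^\beta$ is a product of $k$ factors $\partial_1+i'\partial_2$ with $i'\ne i$, and we have one such operator for each $i$. Apply lemma 2, homogenized through $\zeta=-\partial_1/\partial_2$. It expresses $\partial_1^{3k}$ and $\partial_2^{3k}$ as combinations of these $m$ operators, with coefficients that are homogeneous operators of order $2k$ and norm $m^{O(k)}$. Each further derivative multiplies the norm by at most $D$. Using eqn. 6 in every block, we get
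$$\sum_{j=1}^{2r}\|\partial_{s_j}^{3k}P_D\|_1\le Q^{O(1)}\delta D^{3k}\|P_D\|_1 .$$

On the other hand, each monomial of $P_D$ has degree at least $D/(2r)$ in some variable, and $3k\le D/(4r)$. The left side is thus at least $(D/(4r))^{3k}\|P_D\|_1$. Since $(4r)^{3k}=Q^{O(1)}$, we obtain $1\le Q^{O(1)}\delta$, a contradiction. ∎

It remains to read off the sign of $F$.

*Proof of theorem 1.* Fix a regular $\mathbf y$, and ignore the clusters with $G_K(\mathbf y,\cdot)\equiv0$. If none remains, the prediction is constant in $\mathbf s$, and its conditional error is at least $\frac12-2^{-r-1}$. Otherwise, for each remaining cluster let $D_K$ be as in lemma 4, and put
$$\varphi_K=\max_{|\kappa|=D_K}|f_{K,\kappa}(\mathbf y)|>0 .$$
We have
$$F_K(\mathbf x)=e^{\mathbf s^\top\mathbf w_K^t}\sum_\kappa f_{K,\kappa}(\mathbf y)\,\mathbf s^\kappa .$$
On the support of $\mu_L$, every coordinate satisfies $\delta^3\le|s_j|\le\delta^2$. By the choice of $D_K$, for every $n$,
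$$\sum_{|\kappa|=n}|f_{K,\kappa}\mathbf s^\kappa|\le(D_K+1)^{2r}\varphi_K\,\delta^{D_K+n}\le\varphi_K\,\delta^n.\tag{7}$$

*Reduction to a polynomial.* Let $K_0$ maximize $\varphi_K$, and write $D$, $\varphi$ and $f_\kappa$ for its data. Define
$$P(\mathbf s)=\sum_{|\kappa|\le2D}f_\kappa\mathbf s^\kappa .$$
The largest term of $P$ has absolute value at least $\varphi\delta^{3D}$.

For $K\ne K_0$, we have
$$|\mathbf s^\top(\mathbf w_K-\mathbf w_{K_0})^t|\le6r\delta^2|\mathbf w_K-\mathbf w_{K_0}|_*\le\delta|\mathbf w_K-\mathbf w_{K_0}|_* .$$
Def. 2(ii) and eqn. 7 therefore give
$$\big|e^{-\mathbf s^\top\mathbf w_{K_0}^t}F(\mathbf x)-P(\mathbf s)\big|\le2Ne^{-Q^3}\varphi+2(D+1)^{2r}\varphi\,\delta^{3D+1}<\tfrac13\varphi\,\delta^{3D}.\tag{8}$$
The first term in the middle bounds the other clusters, and the second bounds the tail of $K_0$. The last inequality uses $D<12rk$, which implies $\delta^{3D}\ge e^{-O(Q)}$.

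*Domination by one monomial.* For $\boldsymbol\tau\in\mathbb R^{2r}$, let $\kappa(\boldsymbol\tau)$ be the lexicographically first maximizer of $|f_\kappa|2^{-\kappa^\top\boldsymbol\tau}$ over $|\kappa|\le2D$. The level sets of $\kappa(\cdot)$ are convex. On a line parallel to axis $j$, the comparison between two multi-indices with the same $j$'th entry does not change. So $\kappa(\cdot)$ changes value at most $2D$ times on such a line.

Choose a constant $R$ with
$$\Big(\frac{1+2^{-R}}{1-2^{-R}}\Big)^{2r}\le\frac43 .$$
Call $\boldsymbol\tau$ *stable* if $\kappa(\cdot)$ takes a single value $\kappa^*$ on the vertices of the cube $\boldsymbol\tau+[-R,R]^{2r}$. Under $\mu_L$, the endpoints of a given edge of this cube disagree with probability at most $4DR/L$. Hence $\boldsymbol\tau$ is stable with probability $1-O(k/L)$.

Let $\boldsymbol\tau$ be stable. Comparing $\kappa$ with $\kappa^*$ at the vertex most favorable to $\kappa$ gives
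$$|f_\kappa|2^{-\kappa^\top\boldsymbol\tau}\le2^{-R\|\kappa-\kappa^*\|_1}\,|f_{\kappa^*}|2^{-\kappa^{*\top}\boldsymbol\tau}.$$
By the choice of $R$, the absolute values of the other terms of $P$ add up to at most a third of that of the term $\kappa^*$. Together with eqn. 8, this shows that for every $\boldsymbol\sigma\in\{\pm1\}^{2r}$,
$$\operatorname{sign}F(\mathbf x)=\operatorname{sign}(f_{\kappa^*})\,\boldsymbol\sigma^{\kappa^*}.$$

*The error.* The label of one block is $\frac12(-1+\sigma_1+\sigma_2+\sigma_1\sigma_2)$. Every Fourier coefficient of $g_r$, as a function of $\boldsymbol\sigma$, thus has absolute value $2^{-r}$. Given a regular $\mathbf y$ and a stable $\boldsymbol\tau$, the error is therefore at least $\frac12(1-2^{-r})$. The excluded events have total probability at most $1/Q+O(k/L)=O(k/L)$. The theorem follows. ∎

## B Proof of theorem 2

**(a)** With two templates, the prediction is either constant or a threshold on the difference of the two similarities. It is therefore the sign of a polynomial $c+\sum_j(a_jx_j+b_jx_j^2)$ that has no zero on $\Omega$. As $\rho\to0$, uniformly on $\Omega$,
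$$\frac{e^{\rho x_j}-1}{\rho}\to x_j,\qquad\frac{e^{\rho x_j}-2+e^{-\rho x_j}}{\rho^2}\to x_j^2 .$$
Substituting these expressions with small $\rho$ gives an exponential sum with $2d+1$ terms and the same sign on $\Omega$.

**(b)** A hard-max network predicts the class favored by its highest-scoring template. If the prediction is not constant, one of the three templates is alone in its class. Let $s_1$ and $s_2$ be the differences between its score and the other two. Up to exchanging the classes, the label is $+1$ exactly when both are positive.

Each of the classifiers $-1$, $\operatorname{sign}s_1$, $\operatorname{sign}s_2$ and $\operatorname{sign}(s_1s_2)$ errs on exactly one quadrant of the $(s_1,s_2)$ plane, and these four quadrants are distinct. One of the classifiers thus has error at most $1/4$. By the proof of (a), the signs of $s_1$ and $s_2$ are each realized with $2d+1$ terms, and their product with $(2d+1)^2$ terms.

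**(c)** For an integer $a\ge1$, let
$$R(u)=\prod_{j=0}^J(u+2^{-j})^{2a}.$$
For $u\in[2^{-J},1]$, some $2^{-j}$ is within a factor of two of $u$. Hence $0\le R(-u)\le9^{-a}R(u)$. The odd rational function
$$\frac{R(u)-R(-u)}{R(u)+R(-u)}$$
is therefore within $2\cdot9^{-a}$ of $\operatorname{sign}u$ for $2^{-J}\le|u|\le1$, and its denominator is positive there.

Write the label as a multilinear polynomial in the $n$ signs, and replace each sign by this rational function of the corresponding quadratic. If $a$ is large enough in terms of $n$, the result is nonzero and has the correct sign on $\Omega$. Clearing denominators gives a polynomial in $\mathbf x$ with the same sign and with degree at most $4an(J+1)\le A_nJ$.

Finally, replace each $x_j$ by $(e^{\rho x_j}-1)/\rho$. For small $\rho$, the sign on $\Omega$ is unchanged. The exponents of the resulting sum have the form $\rho\gamma$, where $\gamma$ is a multi-index with $|\gamma|\le A_nJ$. There are $\binom{d+A_nJ}{d}$ such multi-indices. ∎
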